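# Bandwidth choice without signs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The correlogram rule of Politis (2003) selects the bandwidth of a flat-top spectral estimator from the absolute values of the sample autocovariances. We determine what is lost by discarding the signs, for Gaussian series of length $N$ and procedures that read the first $N^{2/3}$ lags. Suppose that the autocovariances are $O(k^{-d})$, with $d>2$ unknown. If the weights of a lag-window estimator ignore the signs, and its mean squared error under white noise is $O(1/N)$, then its worst-case pointwise error is at least of order $(\sqrt{\log N}/N)^{(d-1)/(2d-1/2)}$. A new bandwidth rule attains this rate for all $d>2$ at once. The rate is polynomially faster than that of the correlogram rule, and polynomially slower than the rate for known $d$. For $L^p$ loss and Nikolskii smoothness above 2, we characterize all rate exponents attainable by flat-top estimators with a sign-blind bandwidth. The known-smoothness exponents are attainable over an interval of smoothness values if and only if $p=2$, and at some pair of distinct values if and only if $p\le4$.

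**Key words:** Adaptation, Bandwidth Choice, Correlogram, Flat-top Kernels, Lower Bounds, Spectral Estimation.

# 1 Introduction

Let $X_1,\ldots,X_N$ come from a stationary series with autocovariances $R(k)$ and spectral density $f$. A lag-window estimator of $f$ sums the Fourier series of the sample autocovariances $\hat R(k)$, with weights that vanish beyond some lag $M$. For the flat-top windows of Politis and Romano (1995), the bias is $O(M^{1-d})$ whenever $|R(k)|\le Ck^{-d}$, and the variance is of order $M/N$. A statistician who knows $d$ therefore takes $M\asymp N^{1/(2d-1)}$ and obtains an error of order

$$N^{-(d-1)/(2d-1)}. \tag{1}$$

For unknown $d$, Politis (2003) studied the rule that sets $M$ to twice the lag at which a run of sample autocorrelations first falls inside a band $\pm c\sqrt{\log N/N}$; see Politis (2011) and Dai (2022) for extensions. Under his assumptions the rule is root-$N$ consistent for moving averages. When $R(k)=Ck^{-d}$ it gives $M\asymp(N/\log N)^{1/(2d)}$, and he observed that this falls short of the optimal order. The resulting error at frequency zero is of order

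$$(\log N/N)^{(d-1)/(2d)}. \tag{2}$$

The rule sees $|\hat R(k)|$ and never the sign of $\hat R(k)$. The same is true of lag-by-lag thresholding, and of any risk estimate or blockwise shrinkage rule built from the squares $\hat R(k)^2$. We call such procedures *sign-blind*, and ask:

(a) How much of the gap between (1) and (2) is forced by sign-blindness?

(b) For which loss functions does a sign-blind bandwidth lose nothing?

We answer both questions for Gaussian series and procedures that read the first $N^{2/3}$ lags. Some limit on the lags is necessary; see Remark 2.3.

The answer to (a), for $d>2$ and estimators with mean squared error (MSE) $O(1/N)$ under white noise, is the exact rate

$$\psi_N(d)=\big(\sqrt{\log N}/N\big)^{(d-1)/(2d-1/2)}. \tag{3}$$

The denominator in its exponent lies halfway between those in (1) and (2). The lower bound allows arbitrary sign-blind weights, and a flat-top window with a new bandwidth rule attains it.

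For (b) we use $L^p$ loss over Nikolskii classes of smoothness above 2. Two inequalities then describe every family of rate exponents that a sign-blind flat-top bandwidth can deliver. They single out $p=2$, and show a second transition at $p=4$.

Procedures that use the signs avoid these polynomial losses. The classical one is due to Lepski (1990). Recently Huang, Ing and Tsay (2026) used pairwise comparisons of tapered Toeplitz matrices to adapt in operator norm from a single series.

The closest negative results that we know are of three kinds. Cai (2008) showed that separable rules pay a logarithmic price for adaptation under $L^2$ loss. Cai, Low and Zhao (2007) found a logarithmic trade-off between global and local risks. Arbel, Gayraud and Rousseau (2013) proved that certain sieve priors, adaptive in $L^2$, are polynomially suboptimal at a point. Our bounds are polynomial, are attained, and apply to a whole class of procedures defined by the information they use.

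Several ideas in the proofs are borrowed. The $\cosh$ likelihood ratio and the chi-squared statistic come from minimax testing; see Ingster and Suslina (2003), and Butucea and Zgheib (2016) for Toeplitz matrices. The factor $\sqrt{\log N}$ arises from a constrained risk argument, as in Brown and Low (1996) and Efromovich and Low (1996). Asymptotic equivalence with a white noise model does not suffice here, since it need not preserve sign-blindness. We instead treat the actual correlogram by the Malliavin–Stein method; see Nourdin and Peccati (2012).

Section 2 deals with question (a) and Section 3 with question (b). The proofs are in the appendix.

# 2 Spectral density at a point

Throughout, $\{X_t\}$ is stationary and Gaussian with unknown mean, and $f(w)=(2\pi)^{-1}\sum_kR(k)e^{ikw}$. Put
$$\hat R(k)=N^{-1}\sum_{i=1}^{N-|k|}(X_i-\bar X_N)(X_{i+|k|}-\bar X_N).$$
With the trapezoid $\lambda(t)=\min\{1,2(1-|t|)_+\}$, the flat-top estimator and its population version are

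$$\tilde f_M(w)=\frac1{2\pi}\sum_k\lambda(k/M)\hat R(k)e^{ikw},\qquad f_M(w)=\frac1{2\pi}\sum_k\lambda(k/M)R(k)e^{ikw}.$$

Let $L=\lfloor N^{2/3}\rfloor$ and $\mathcal A=(|\hat R(0)|,\ldots,|\hat R(L)|)$. A *sign-blind bandwidth rule* is a measurable function of $\mathcal A$ with values in $\{1,\ldots,L\}$. More generally, a *sign-blind lag-window estimator* has the form

$$\hat f(w)=\frac1{2\pi}\sum_{|k|\le L}\hat\lambda_{|k|}\hat R(k)e^{ikw}, \tag{4}$$

where the real weights $\hat\lambda_k$ are arbitrary measurable functions of $\mathcal A$. They may also depend on $N$ and $w$.

Let $\mathcal F(d,C)$ be the class of series with $R(0)=1$ and $|R(k)|\le Ck^{-d}$ for $k\ge1$. Logarithms are natural, and "dyadic" means belonging to $\{1,2,4,\ldots\}$. Define
$$m_N=m_N(d)=\big(N/\sqrt{\log N}\big)^{1/(2d-1/2)},\qquad\text{so that}\quad\psi_N(d)=m_N^{1-d}.$$

## 2.1 Bandwidth selection from the absolute correlogram

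Lags that are individually insignificant may be jointly significant. We therefore pool them in *octaves* $B_m=\{m+1,\ldots,2m\}$. Let $J=\lfloor N^{1/3}\rfloor$, and put

$$\hat S=\sum_{|k|\le J}|\hat R(k)|,\qquad\hat\sigma^2=\sum_{|k|\le J}\hat R(k)^2,\qquad\hat E_m=\sum_{k\in B_m}\hat R(k)^2 .$$

We estimate $e_m=(\sum_{k\in B_m}R(k)^2)^{1/2}$ by $\hat e_m$, and compare the estimate with a threshold $\hat t_m$, where

$$\hat e_m=\big(\hat E_m-m\hat\sigma^2/N\big)_+^{1/2},\qquad\hat t_m=\hat S\,\frac{(m\log N)^{1/4}+(\log N)^{1/2}}{\sqrt N}.$$

**OCTAVE RULE:** *Fix $c>36$. Call a dyadic $m\le J$ significant if $\hat e_m>c\,\hat t_m$. Let $\hat m$ be twice the largest significant $m$, or $\hat m=1$ if there is none. Take $\hat M=2\hat m$.*

This rule is sign-blind and scale invariant, and it involves neither $d$ nor $C$.

**Theorem 2.1** *Let $\hat M$ be given by the octave rule, and let $\mathcal R_N=(E\|\tilde f_{\hat M}-f\|_\infty^2)^{1/2}$.*

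*(i) For every $d>2$ and $C>0$, $\mathcal R_N=O(\psi_N(d))$ uniformly over $\mathcal F(d,C)$.*

*(ii) If $|R(k)|\le Ce^{-a|k|}$ for some $a,C>0$, then $\mathcal R_N=O(\log N/\sqrt N)$.*

*(iii) For a fixed series with $R(k)=0$ for $|k|>q$, $\mathcal R_N=O(1/\sqrt N)$.*

**Remark 2.1** Only upper bounds on $|R(k)|$ are assumed, so the autocovariances may have arbitrary gaps. Part (i) improves on (2) by a power of $N$. Part (ii) is weaker, by a factor $\sqrt{\log N}$, than the rate in Politis (2003), who assumes a specific form of exponential decay. The constant 36 comes from the proof and has not been tuned for practical use.

## 2.2 The limits of sign-blind lag-windows

A deterministic $M$ is sign-blind, so a lower bound must weigh two situations against each other. We weigh $\mathcal F(d,C)$ against white noise of unit variance, whose expectation is written $E_0$.

**Theorem 2.2** *Fix $w$, $d>2$, $C>0$ and $0\le\gamma<1/(2d-1)$.*

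*(i) If a sign-blind lag-window estimator satisfies*

$$E_0\big(\hat f(w)-1/2\pi\big)^2=O(N^{\gamma-1}), \tag{5}$$

*then for some $c_0>0$ and all large $N$,*

$$\sup_{\mathcal F(d,C)}\big\{E(\hat f(w)-f(w))^2\big\}^{1/2}\ \ge\ c_0\min\{\psi_N(d),\,N^{-\gamma(d-1)}\}. \tag{6}$$

*(ii) Let $\hat M$ be given by the octave rule. The flat-top estimator with $M=\max(\hat M,2\lceil N^\gamma\rceil)$ satisfies (5) and attains the order in (6).*

The case $\gamma=0$ establishes (3) as the exact rate. The rate remains $\psi_N(d)$ for every $\gamma<2/(4d-1)$, so a small polynomial sacrifice under white noise buys nothing.

**Corollary 2.1** *Fix $w$, $C>0$ and $2<d_1<d_2$. No sign-blind lag-window estimator has maximal root MSE at $w$ bounded by $N^{-(d_i-1)/(2d_i-1)+o(1)}$ over $\mathcal F(d_i,C)$ for both $i=1$ and $i=2$.*

**Remark 2.2** The proof of (6) still applies if the weights may use every sign outside one octave, whose position depends on $N,d,C,\gamma$ and the constant in (5). The obstruction is that $m$ autocovariances of size $m^{-1/4}N^{-1/2}$ are barely visible in absolute value. With suitable signs they move $f(w)$ by order $m^{3/4}N^{-1/2}$, far above the noise level $(m/N)^{1/2}$.

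**Remark 2.3** Some restriction on $L$ is needed, because the full absolute correlogram determines the signs almost surely. Indeed, $\hat R(0)+2\sum_{k=1}^{N-1}\hat R(k)=0$. A second choice of signs obeying this identity would make $\sum_{k\in\mathcal K}\hat R(k)$ vanish for some nonempty $\mathcal K\subset\{1,\ldots,N-1\}$. That sum is a nonzero polynomial in the data, as one sees by taking $X_1=1$, $X_{1+k}=-1$ for one $k\in\mathcal K$, and zeros elsewhere. It therefore vanishes with probability zero.

The exponent $2/3$ is a convenience. For $L=\lfloor N^\ell\rfloor$ with $2/3\le\ell<1$, the same proofs give Theorem 2.2 when $d>(2-\ell)/(2-2\ell)$, and Theorem 3.1 below when every $\beta$ exceeds $\ell/(1-\ell)$.

# 3 Spectral density under $L^p$ loss

Fix $1\le p\le\infty$, and let $\|\cdot\|_p$ refer to normalized Lebesgue measure on $[-\pi,\pi]$. The Nikolskii class $\mathcal G_p(\beta,C)$ consists of the series with $R(0)=1$ and $\|f-f_M\|_p\le CM^{-\beta}$ for all integers $M\ge1$.

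Let $I\subset(2,\infty)$ be any nonempty set. Call $r:I\to(0,1/2)$ *attainable* if a single sign-blind bandwidth rule $\hat M$ satisfies

$$\sup_{\mathcal G_p(\beta,C)}E\|\tilde f_{\hat M}-f\|_p=O(N^{-r(\beta)+\epsilon})\quad\text{for all }\beta\in I,\ C>0,\ \epsilon>0 .$$

**Theorem 3.1** *Put $\delta=|1/2-1/p|$. The function $r$ is attainable if and only if, for all $\beta,\beta'\in I$,*

$$\frac{r(\beta)}{\max(\beta,\ \beta'-\delta)}+2r(\beta')\le1, \tag{7}$$

*and*

$$r(\beta)>\frac{\beta}{2\beta+3/2-2/p}\quad\Longrightarrow\quad\frac{r(\beta)}{\beta}+2r(\beta')\le1. \tag{8}$$

Taking $\beta'=\beta$ in (7) gives $r(\beta)\le\beta/(2\beta+1)$, the usual exponent for known smoothness. Hence (8) is vacuous for $p\le4$.

**Corollary 3.1** *Suppose that $I\subset(2,\infty)$ has at least two points. Then $r(\beta)=\beta/(2\beta+1)$ is attainable if and only if $p\le4$ and*

$$\frac{2\beta'+1}{2\beta+1}\ \ge\ 1+\Big|1-\frac2p\Big|\quad\text{for all }\beta<\beta'\text{ in }I .$$

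*In particular, on a nondegenerate interval it is attainable if and only if $p=2$.*

**Remark 3.1** The two conditions have different causes. Condition (7) reflects the fact that changing the signs in an octave can change its $L^p$ norm by about $m^\delta$. A rough and a smooth spectrum can then share the same absolute autocovariances, however strong the signal. Condition (8) reflects the noise effect of Remark 2.2. For $p=\infty$, both conditions hold with $r(\beta)=\beta/(2\beta+3/2)$, which agrees with (3) when $d=\beta+1$.

**Remark 3.2** With signs, these restrictions disappear. Following Lepski (1990), choose the least dyadic $M\le J$ such that $\|\tilde f_M-\tilde f_{M'}\|_p\le\sqrt{M'/N}\log N$ for all dyadic $M'\in(M,J]$. On the event of Lemma 4.2 below, a dyadic $M_*\asymp N^{1/(2\beta+1)}$ passes this test. The triangle inequality then bounds the error by $O(N^{-\beta/(2\beta+1)}\log N)$. With $p=\infty$, the same argument gives (1) up to a logarithm over $\mathcal F(d,C)$, $d>2$.

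# 4 Appendix: Technical proofs

The letter $K$ denotes positive constants that do not depend on $N$ and may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-a})$ for every $a$, uniformly over the models in question. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Integrals in $w$ use normalized measure.

We use four standard facts, in which $\xi$ is standard normal in $\mathbf R^N$.

(F1) For symmetric $\Omega$, the event $|\xi^\top\Omega\xi-\operatorname{tr}\Omega|>K(\|\Omega\|_F\sqrt x+\|\Omega\|x)$ has probability at most $2e^{-x}$ (Rudelson and Vershynin, 2013).

(F2) If $F$ is $\ell$-Lipschitz, then $\operatorname{Var}F(\xi)\le\ell^2$ and $P(|F-EF|>\ell\sqrt{2x})\le2e^{-x}$ (Boucheron, Lugosi and Massart, 2013).

(F3) Let $U$ be a vector field in the Gaussian Sobolev space $W^{1,2}$, and put $\nabla^*U=\xi\cdot U-\operatorname{div}U$. Then $E[F\,\nabla^*U]=E[U\cdot\nabla F]$ for $F\in W^{1,2}$, and $E(\nabla^*U)^2\le E|U|^2+E\|\nabla U\|_F^2$ (Nualart, 2006, Section 1.3).

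(F4) A real trigonometric polynomial $P$ of degree at most $n$ satisfies $\|P\|_q\le Kn^{1/p-1/q}\|P\|_p$ for $p\le q$. Also, $\|P\|_\infty$ is at most twice the maximum of $|P|$ over $8n$ equally spaced points. These follow from the inequalities of Nikolskii and Bernstein (DeVore and Lorentz, 1993).

Let $T_M$ multiply the $k$th Fourier coefficient by $\lambda(k/M)$. Since $\lambda(t)=2(1-|t|)_+-(1-2|t|)_+$, this operator has norm at most 3 on every $L^p$. For $y\in\mathbf R^N$, put $I_y(w)=N^{-1}|\sum_jy_je^{ijw}|^2$.

We may assume that the mean is zero and write $X=\Sigma^{1/2}\xi$. Note that $\|\Sigma\|\le S:=\sum_k|R(k)|$. Let $H=I-\mathbf1\mathbf1^\top/N$ and $W=H\Sigma^{1/2}$, so that $2\pi\tilde f_M=T_MI_{W\xi}$.

For $k\ge1$, let $A_k$ be the $N\times N$ matrix with entries $1\{|i-j|=k\}$, and let $A_0=\sqrt2I$. For $v=(v_0,\ldots,v_L)$, the Toeplitz matrix $A_v=\sum v_kA_k$ has symbol $a_v(w)=\sqrt2v_0+2\sum_{k\ge1}v_k\cos kw$, and

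$$\|a_v\|_2^2=2|v|^2,\qquad\|A_v\|_F^2\le2N|v|^2,\qquad\|A_v\|\le\|a_v\|_\infty\le2\sqrt{L+1}\,|v| .$$

Put $G_k=W^\top A_kW$, $G_v=W^\top A_vW$ and $z_k=\xi^\top G_k\xi/(2\sqrt N)$. Thus $z_k=\sqrt N\hat R(k)$ for $k\ge1$, and $z_0=\sqrt{N/2}\,\hat R(0)$. Finally, let $D=D(\xi)$ be the matrix with columns $\nabla z_k=G_k\xi/\sqrt N$, $0\le k\le L$.

**Lemma 4.1** *Let $y$ be a centered Gaussian vector whose covariance matrix has norm at most $s$.*

*(a) For $1\le x\le N/M$, $\ P\big(\|T_MI_y-ET_MI_y\|_\infty>Ks\sqrt{Mx/N}\big)\le16Me^{-x}$.*

*(b) W.o.p., $|A_vy|^2\le8sN|v|^2$ for all $v$.*

PROOF. At each $w$, $T_MI_y(w)$ is a quadratic form in $y$. Its matrix has operator norm and squared Frobenius norm at most $2M/N$. So (a) follows from (F1) and (F4).

The vector $A_vy$ is the restriction to $\{1,\ldots,N\}$ of the convolution $v\star y$ of $y$ with the Fourier coefficients of $a_v$. Since $a_v^2$ has degree at most $2L$,

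$$|v\star y|^2=N\int a_v^2I_y=N\int a_v^2\,T_{4L}I_y . \tag{9}$$

Now $0\le EI_y\le s$, so (a) with $x=\log^2N$ gives $T_{4L}I_y\le4s$ w.o.p. This proves (b). □

**Lemma 4.2** *Let $d>2$ and $\sigma^2=\sum_kR(k)^2$. Uniformly over $\mathcal F(d,C)$, the following hold together with probability $1-O(N^{-6})$:*

*(a) $\|\tilde f_M-f_M\|_\infty\le K\sqrt{M\log N/N}$ for all integers $M\le4J$;*

*(b) $|\hat S-S|+\sqrt J|\hat\sigma-\sigma|=o(1)$;*

*(c) $\big|(N\hat E_m)^{1/2}-(Ne_m^2+m\hat\sigma^2)^{1/2}\big|\le12\hat S\sqrt{\log N}$ for all dyadic $m\le J$;*

*(d) $|\hat e_m-e_m|\le36\,\hat t_m$ for all dyadic $m\le J$.*

PROOF. The matrix $H\Sigma H-\Sigma$ has rank at most two and bounded norm. Hence $E\hat R(k)=(1-k/N)R(k)+O(1/N)$ for $0\le k<N$, and $\|E\tilde f_M-f_M\|_\infty=O(M/N)$. Lemma 4.1(a) with $x=8\log N$ gives (a).

By (F1), $\max_{k\le J}|\hat R(k)-R(k)|\le K\sqrt{\log N/N}$ with the required probability. The left side of (b) is then $O(J\sqrt{\log N/N}+J^{1-d})=o(1)$.

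For (c), write $B=B_m$ and $F(\xi)=|z_B|=(N\hat E_m)^{1/2}$. The Gaussian fourth moment formula gives

$$\operatorname{Var}z_k=\sum_{|j|<N-k}\Big(1-\frac{k+|j|}N\Big)\{R(j)^2+R(j+k)R(j-k)\}+O(1/N).$$

Since $\sum_{j,k}|R(j+k)R(j-k)|\le S^2$ and $m^2\le N$, we get $\sum_{k\in B}\operatorname{Var}z_k=m\sigma^2+O(1)$. Also $|Ez_B|=\sqrt Ne_m+o(1)$. Thus
$$(EF^2)^{1/2}=(Ne_m^2+m\sigma^2)^{1/2}+O(1).$$

The set $\{\xi:\|D(\xi)\|\le3S\}$ is convex, because $D$ is linear in $\xi$. By Lemma 4.1(b) it has overwhelming probability. On it $F$ is $3S$-Lipschitz. Let $F^*$ be a $3S$-Lipschitz extension to $\mathbf R^N$. Both functions are bounded by $K\sqrt N(1+|\xi|^2)$, so $E(F-F^*)^2=o(1)$.

By (F2), $EF^*=(EF^2)^{1/2}+O(1)$, and $|F^*-EF^*|\le3S\sqrt{14\log N}$ except with probability $2N^{-7}$. As $3\sqrt{14}<12$ and $S\ge1$, (b) now gives (c).

For (d), put $x=\sqrt Ne_m$, $u=\sqrt N\hat e_m$, $y=\hat\sigma\sqrt m\le\hat S\sqrt m$ and $\kappa=12\hat S\sqrt{\log N}$. From (c), $|u^2-x^2|\le2\kappa(x+y)+\kappa^2$. Completing squares gives $|u-x|\le3\kappa+\sqrt{2\kappa y}\le36\sqrt N\,\hat t_m$. □

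Call the event in Lemma 4.2 the *good event*. For $M\le4J$ we have $\|\tilde f_M\|_\infty\le8J\hat R(0)$. By Cauchy–Schwarz, the complement of the good event therefore contributes $O(N^{-2})$ to the MSE of any flat-top estimator with $\hat M\le4J$. We ignore it in upper bounds.

PROOF OF THEOREM 2.1. On the good event, a significant $m$ has $e_m\ge(c-36)\hat t_m$. Every other dyadic $m\le J$ has $e_m\le(c+36)\hat t_m$.

In case (i), $e_m\le Cm^{1/2-d}$. A significant $m$ therefore satisfies $m^{d-1/4}\le KN^{1/2}(\log N)^{-1/4}$, so $\hat M\le Km_N$. No dyadic $m\ge\hat m$ is significant, and $m_N\le J$ for large $N$. Summing over dyadic $m$,

$$\begin{aligned}\sum_{k>\hat m}|R(k)|&\le K\sum_{m\le m_N}\sqrt m\,\hat t_m+K\sum_{m>m_N}m^{1-d}\\&\le K\,\frac{m_N^{3/4}(\log N)^{1/4}}{\sqrt N}+Km_N^{1-d}\le K\psi_N(d).\end{aligned} \tag{10}$$

This bounds $\|f_{\hat M}-f\|_\infty$. By Lemma 4.2(a), $\|\tilde f_{\hat M}-f_{\hat M}\|_\infty\le K\sqrt{m_N\log N/N}$, which is $o(\psi_N(d))$.

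In the other cases we may rescale so that $R(0)=1$, and Lemma 4.2 applies with $d=3$. In case (ii), a significant $m$ is at most $K\log N$. Split the sum in (10) at a large multiple of $\log N$. Both error terms are then $O(\log N/\sqrt N)$.

In case (iii), for large $N$ the significant octaves are exactly those with $e_m>0$. So on the good event $\hat M$ equals a constant $M_0$ with $f_{M_0}=f$. The error is then at most $\sum_{|k|<M_0}|\hat R(k)-R(k)|$, whose mean square is $O(1/N)$. □

The lower bounds use moving averages supported on one octave $B=B_m$, where $m$ is any integer with $2m\le L$. For $\theta\in\mathbf R^B$, let $g=2\sum_{k\in B}\theta_k\cos kw$, and let $P_\theta$ correspond to the spectral density $(1+g)/2\pi$.

Split $z=(z_0,\ldots,z_L)$ into $z_B$ and the remaining coordinates $z^\circ$. Let $Q_\theta$ be the law under which $z_B\sim N(\sqrt N\theta,I_m)$, while $z^\circ$ is independent of $z_B$ and has its white noise distribution. We do not need $z^\circ$ to be nearly Gaussian.

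**Lemma 4.3** *Put $\eta=\|g\|_\infty+\sqrt{L/N}\log N$. There are absolute constants $\eta_0,K>0$ such that, for large $N$ and $\eta\le\eta_0$, the total variation distance between $Q_\theta$ and the $P_\theta$-law of $z$ is at most*

$$\Delta=K\eta\,(\sqrt m+\sqrt N|\theta|). \tag{11}$$

PROOF. We construct vector fields that, on an event of overwhelming probability, move one coordinate of $z$ and fix all the others. We then integrate by parts along them. Note that $\|\Sigma-I\|\le\eta$, and put $\Gamma=D^\top D$.

*Step 1.* We claim that for some absolute $K_1$, w.o.p.,

$$\|\Gamma-2I\|\le K_1\eta,\qquad\max_{k\le L}\sup_{|v|=1}|G_vG_k\xi|\le K_1\sqrt N,\qquad|\xi|\le2\sqrt N. \tag{12}$$

The third bound follows from (F2). The second is Lemma 4.1(b) applied to each $y=WG_k\xi$.

For the first, let $|v|=1$. Since $EI_X=1+O(\eta)$, Lemma 4.1(a) and (9) give $|v\star X|^2=2N(1+O(\eta))$ w.o.p., uniformly in $v$. The entries of $v\star X$ with index at most zero involve only $X_1,\ldots,X_L$. Their sum of squares is at most $2\sup_w|\sum_{j\le L}X_je^{ijw}|^2$. By (F4) and Gaussian tail bounds, this is $O(L\log^2N)$ w.o.p. The same holds for indices above $N$. Hence $|A_vX|=\sqrt{2N}(1+O(\eta))$.

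Centering has little effect, since

$$|A_v(I-H)X|\le2\sqrt{L+1}\,\frac{|\mathbf1^\top X|}{\sqrt N},\qquad|(I-H)A_vHX|\le\sqrt{L+1}\,\max_{k\le L}\frac{|\mathbf1^\top A_kHX|}{\sqrt N}.$$

The Gaussian variables on the right have bounded variances, so both bounds are $O(\sqrt L\log N)=O(\eta\sqrt N)$ w.o.p. As $v^\top\Gamma v=N^{-1}|\Sigma^{1/2}HA_vHX|^2$, the claim follows.

*Step 2.* Let $\Phi(\xi)$ be the largest of the three ratios of left side to right side in (12), and put $\chi=\min\{1,(2-\Phi)_+\}$. This function has compact support, and its Lipschitz constant is at most a power of $N$. W.o.p., $\chi=1$ and $\nabla\chi=0$. If $\eta_0$ is small, then $\|D\|$ and $\|\Gamma^{-1}\|$ are bounded on the support of $\chi$.

For a fixed unit vector $u\in\mathbf R^{L+1}$, put $v=\Gamma^{-1}u$ and $V_u=\chi Dv$. Since $D^\top V_u=\chi u$, (F3) gives, for smooth $\phi$ with bounded derivatives,

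$$E[\phi(z)\nabla^*V_u]=E[\chi\,u\cdot(\nabla\phi)(z)]. \tag{13}$$

Direct calculation gives $\nabla^*(Du/2)=u\cdot(z-Ez)$. We claim that

$$\zeta_u:=\nabla^*V_u-u\cdot(z-Ez)\quad\text{satisfies}\quad E\zeta_u^2\le K\eta^2. \tag{14}$$

To see this, apply the inequality in (F3) to
$$V_u-Du/2=\chi D(v-u/2)-(1-\chi)Du/2.$$
Terms containing $1-\chi$ or $\nabla\chi$ vanish w.o.p. and are bounded by $N^K(1+|\xi|)$, so they are negligible. On the support of $\chi$ we have $|v-u/2|\le K\eta$, and hence $|D(v-u/2)|\le K\eta$.

The Jacobian of $D(v-u/2)$ is

$$N^{-1/2}G_{v-u/2}-D\Gamma^{-1}\Psi,$$

where row $k$ of $\Psi$ is $\sum_jv_j\nabla\Gamma_{kj}=N^{-1}(G_kG_v+G_vG_k)\xi$. The first term has Frobenius norm at most $K\eta$. Each row of $\Psi$ has norm at most $K/\sqrt N$ on the support of $\chi$, by $|G_v\xi|=\sqrt N|Dv|$ and the second bound in (12). Thus $\|\Psi\|_F^2\le KL/N\le K\eta^2$, which proves (14).

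*Step 3.* Let $h(y,z^\circ)$ be smooth and compactly supported, with $|h|\le1$. Put $\bar z=Ez_B$. With $Z$ standard normal in $\mathbf R^B$, define

$$h_s(y,z^\circ)=Eh\big(\bar z+e^{-s}(y-\bar z)+\sqrt{1-e^{-2s}}\,Z,\ z^\circ\big),\qquad\phi=\int_0^\infty\nabla_yh_s\,ds .$$

Gaussian integration by parts gives $|\nabla_yh_s|\le e^{-s}(1-e^{-2s})^{-1/2}$, so $|\phi|\le\pi/2$. The Ornstein–Uhlenbeck equation gives
$$h-h_\infty=(y-\bar z)\cdot\phi-\operatorname{div}_y\phi.$$
For $j\in B$, apply (13) to $\phi_j$ with $u$ the $j$th coordinate vector, and write $\zeta_j$ for $\zeta_u$. This yields

$$E[\chi\,(h-h_\infty)(z)]=-\sum_{j\in B}E[\phi_j\zeta_j]-E[(1-\chi)\,\phi\cdot(z_B-\bar z)].$$

By (14) and Cauchy–Schwarz, the right side is $O(\eta\sqrt m)$. Therefore the law of $z$ is within $K\eta\sqrt m$, in total variation, of the product of $N(\bar z,I_m)$ and the $P_\theta$-law of $z^\circ$.

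As in the proof of Lemma 4.2, $E\hat R(k)=(1-k/N)\theta_k+O(1/N)$ for $k\in B$. Since $|\theta|\le\eta$,
$$|\bar z-\sqrt N\theta|\le K(m|\theta|+\sqrt m)/\sqrt N\le K\eta\sqrt m.$$
So $\bar z$ may be replaced by $\sqrt N\theta$.

*Step 4.* It remains to compare the laws of $z^\circ$ under $P_\theta$ and $P_0$, for $\theta\ne0$. Extend $\theta$ by zeros, and let $\Sigma_s=I+sA_\theta$ for $0\le s\le1$. The score of the family $P_{s\theta}$ is $\frac12X^\top\Sigma_s^{-1}A_\theta\Sigma_s^{-1}X$ minus its mean.

Write $\Sigma_s^{-1}A_\theta\Sigma_s^{-1}=HA_\theta H+\Omega$. Since $A_\theta-HA_\theta H$ has rank at most two,
$$\|\Omega\|_F\le K\|A_\theta\|(\|A_\theta\|_F+1)\le K\eta(\sqrt N|\theta|+1).$$
The score therefore equals $\sqrt N\,\theta\cdot(z-Ez)$, plus a term whose $L^2$ norm is at most $K\eta(\sqrt N|\theta|+1)$.

Now let $h$ be a test function of $z^\circ$ alone, and let $u=\theta/|\theta|$. Steps 1 and 2 hold under $P_{s\theta}$ with the same $\eta$. By (13), $E[h\,\nabla^*V_u]=0$, so (14) gives $|E[h\,u\cdot(z-Ez)]|\le K\eta$. Hence
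$$\Big|\frac d{ds}E_{s\theta}h(z^\circ)\Big|\le K\eta(\sqrt N|\theta|+1).$$
Integrating over $s$ completes the proof. □

We apply the lemma with $\theta_k=\tau s_k$, where $s_k=\pm1$. Put $t=\sqrt N\tau$, and let $\mathcal O=((|z_k|)_{k\in B},z^\circ)$, which determines $\mathcal A$. The $Q_\theta$-law of $\mathcal O$ has density $\prod_{k\in B}e^{-t^2/2}\cosh(tz_k)$ with respect to its $Q_0$-law. This density does not involve the signs $s_k$, and its second moment under $Q_0$ is

$$\{\cosh(t^2)\}^m\le e^{mt^4/2}. \tag{15}$$

PROOF OF THEOREM 2.2. Put $\bar m=\max(m_N,N^\gamma)$.

(i) Let $m=\lceil\Lambda\bar m\rceil$, where $\Lambda\ge1$ is a constant chosen below. Take $\tau=C(2m)^{-d}$, and choose $s_k$ so that $s_k\cos kw=|\cos kw|$. For large $N$, the model $P_\theta$ belongs to $\mathcal F(d,C)$.

Since $\bar m=o(N^{1/(2d-1)})$, we have $mt^2\to\infty$. Since $m_N^{4d-1}=N^2/\log N$,

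$$mt^4\le C^4\Lambda^{1-4d}\times\begin{cases}\log N&\text{if }\gamma<2/(4d-1),\\1&\text{otherwise.}\end{cases} \tag{16}$$

In particular $t\to0$. Thus (11) is $O(m^{3/2-d}+\sqrt m\,N^{-1/6}\log N)$, for both $\theta$ and $0$. As $d>2$, this gives $\Delta=O(N^{-\epsilon})$, with $\epsilon>0$ not depending on $\Lambda$.

By (4), with $\varepsilon_k=\operatorname{sign}z_k$,

$$Y:=\pi\sqrt N\big(\hat f(w)-1/2\pi\big)=a+\sum_{k\in B}b_k\varepsilon_k ,$$

where $a$ and the $b_k$ are functions of $\mathcal O$. Put $\rho^2=a^2+\sum b_k^2$ and $\mathcal E=\{\rho^2>m/1000\}$.

Under $Q_0$, given $\mathcal O$, the $\varepsilon_k$ are independent fair signs. So $E(Y^2|\mathcal O)=\rho^2$ and $E(Y^4|\mathcal O)\le3\rho^4$. The Paley–Zygmund inequality gives $Q_0(Y^2\ge\rho^2/2\,|\,\mathcal O)\ge1/12$. By Lemma 4.3 and (5),

$$Q_0(\mathcal E)\le12\,Q_0(Y^2>m/2000)\le K(N^\gamma/m+\Delta),$$

where $K$ does not depend on $\Lambda$. As $\mathcal E$ is determined by $\mathcal O$, Cauchy–Schwarz and (15) give

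$$Q_\theta(\mathcal E)^2\le Ke^{mt^4/2}(N^\gamma/m+\Delta).$$

If $\gamma<2/(4d-1)$, the last factor is bounded by a negative power of $N$ whose exponent does not depend on $\Lambda$. Otherwise it is at most $1/\Lambda+o(1)$. In both cases (16) lets us fix $\Lambda$ so that $Q_\theta(\mathcal E)\le1/4$ for large $N$.

Under $Q_\theta$, given $\mathcal O$, the $\varepsilon_k$ are independent with means $s_k\tanh(t|z_k|)$. Hence

$$E(Y^2|\mathcal O)\le\Big(|a|+t\sum|b_k||z_k|\Big)^2+\sum b_k^2\le\rho^2(2+t^2|z_B|^2).$$

For large $N$ we have $E|z_B|^2\le2m$ and $mt^2\ge1$, so $E(Y^2;\mathcal E^c)\le4t^2m^2/1000$. It follows that $Q_\theta(Y\ge tm/6)\le1/4+144/1000<1/2$. By Lemma 4.3, $P_\theta(Y<tm/6)\ge1/3$ for large $N$.

On the other hand, the quantity that $Y$ estimates is
$$\pi\sqrt N\big(f(w)-1/2\pi\big)=t\sum_{k\in B}|\cos kw|\ge t\sum_{k\in B}\cos^2kw\ge tm/3$$
for large $m$. With probability at least $1/3$, the error of $\hat f(w)$ thus exceeds $\tau m/(6\pi)\asymp\bar m^{1-d}$. This is (6).

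(ii) For a fixed $M\le4J$, the proofs of Lemmas 4.1 and 4.2 show that $E(\tilde f_M(w)-f_M(w))^2\le KM/N$. Under white noise, $\hat M=2$ on the good event, so (5) holds.

Over $\mathcal F(d,C)$, the bound (10) and $\sum_{k>N^\gamma}|R(k)|\le KN^{-\gamma(d-1)}$ show that $\|f_M-f\|_\infty\le K\bar m^{1-d}$ on the good event. On that event $M$ either equals $2\lceil N^\gamma\rceil$ or is dyadic and at most $Km_N$. Summing $KM/N$ over these values bounds the remaining MSE by $K\bar m/N\le K\bar m^{2-2d}$. □

PROOF OF COROLLARY 2.1. White noise belongs to $\mathcal F(d_2,C)$. The bound for $i=2$ therefore gives (5) with any $\gamma$ strictly between $1/(2d_2-1)$ and $1/(2d_1-1)$. Both $N^\gamma$ and $m_N(d_1)$ are smaller than $N^{1/(2d_1-1)}$ by a power of $N$. So (6) contradicts the bound for $i=1$. □

PROOF OF THEOREM 3.1. Put $\delta_+=(1/2-1/p)_+$ and $\delta_-=(1/p-1/2)_+$, so that $\delta=\delta_++\delta_-$.

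The $k$th Fourier coefficient of $f-f_k$ is $R(k)/2\pi$. Hence $\mathcal G_p(\beta,C)\subset\mathcal F(\beta,2\pi C)$, and Lemma 4.2 applies. The polynomial $f_{4m}-f_m$ has coefficients $R(k)/2\pi$ on $B_m$, so (F4) gives

$$e_m\le Km^{\delta_--\beta}\quad\text{on }\mathcal G_p(\beta,C). \tag{17}$$

*Sufficiency.* Assume (7) and (8). Then $r(\beta)/\beta\le1/(2\beta+1)<1/5$. Say that a dyadic $m\le J$ is *retained* if, for some $\beta\in I$,

$$m\le N^{r(\beta)/\beta}\quad\text{and}\quad m^{\delta_+}(\hat e_m+36\,\hat t_m)\ge N^{-r(\beta)}\log N. \tag{18}$$

Define $\hat m$ and $\hat M$ as in the octave rule, with "retained" in place of "significant". This rule is sign-blind.

Let the series lie in $\mathcal G_p(\beta',C)$, and work on the good event. There
$$e_m\le\hat e_m+36\,\hat t_m\le e_m+Km^{1/4}\sqrt{\log N/N}.$$
Suppose that (18) holds. By (17), once $N$ exceeds a bound not depending on $\beta$, either

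$$m^{\delta-\beta'}>N^{-r(\beta)}\qquad\text{or}\qquad m^{\delta_++1/4}N^{-1/2}>N^{-r(\beta)}.$$

In the first case $m\le N^{r(\beta)/\max(\beta,\beta'-\delta)}$, which is at most $N^{1-2r(\beta')}$ by (7).

In the second case, $m\le N^{r(\beta)/\beta}$ forces $r(\beta)>\beta/(2\beta+2\delta_++1/2)$. This is impossible for $p<2$. For $p\ge2$ it is the hypothesis of (8), which again gives $m\le N^{1-2r(\beta')}$.

Thus $\hat M\le4N^{1-2r(\beta')}$, and Lemma 4.2(a) gives $\|\tilde f_{\hat M}-f_{\hat M}\|_p\le KN^{-r(\beta')}\sqrt{\log N}$.

For the bias, let $m'$ be the least dyadic integer exceeding $N^{r(\beta')/\beta'}$. If $\hat m\ge m'$, then $\|f_{\hat M}-f\|_p\le CN^{-r(\beta')}$. Otherwise the frequencies of $f_{m'}-f_{\hat M}$ lie in the dyadic octaves with $\hat m\le m<m'$, none of which is retained. By (F4), and (18) with $\beta=\beta'$, each contributes at most $Km^{\delta_+}e_m\le KN^{-r(\beta')}\log N$ to the $L^p$ norm. Adding $\|f_{m'}-f\|_p$ gives a bias of $O(N^{-r(\beta')}\log^2N)$. So $r$ is attainable.

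*Necessity.* Suppose that $\hat M$ attains $r$. For $b>2$ and $0<\mu<1/5$, take a dyadic $m\asymp N^\mu$, and put $\tau=m^{-b-\delta_+-1/2}/\log m$.

We consider two choices of signs in $\theta_k=\tau s_k$. With all $s_k=1$, the Dirichlet kernel bounds give $\|g\|_q\le K\tau m^{1-1/q}\log m$ for $1\le q\le\infty$. The Rudin–Shapiro signs satisfy $\sup_w|\sum_{k\in B}s_ke^{ikw}|\le\sqrt{2m}$ (Rudin, 1959), and give $\|g\|_q\le K\tau\sqrt m$.

Call the first model *rough* and the second *smooth* if $p\ge2$, and exchange the names if $p<2$. We have $\|f-f_M\|_p\le\|g\|_p$ for every $M$, and $f_M=f$ for $M\ge4m$. Therefore the rough model lies in $\mathcal G_p(b,K)$, and the smooth model lies in $\mathcal G_p(b+\delta,K)$. We need two observations.

(O1) *If $\beta\in I$, $\beta\le b$ and $\mu b<r(\beta)$, then $P(\hat M\le m)\to0$ under the rough model.*

Indeed, if $\hat M\le m$ then $\tilde f_{\hat M}$ is orthogonal to $g$. With $q$ conjugate to $p$, Hölder's inequality gives
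$$2\pi\|\tilde f_{\hat M}-f\|_p\ge\|g\|_2^2/\|g\|_q\ge m^{-b}/(K\log^2m).$$
This exceeds $N^{-r(\beta)}$ by a power of $N$, so Markov's inequality applies.

(O2) *If $\beta'\in I$ and $\mu>1-2r(\beta')$, then $P(\hat M>m)\to0$ under white noise, and under either model if it lies in $\mathcal G_p(\beta',K)$.*

Indeed, if $\hat M>m$ then $T_{m/2}(\tilde f_{\hat M}-f)=\tilde f_{m/2}-f_{m/2}=:\Pi$. The coefficients of $\Pi$ on $B_{m/8}$ are $\hat R(k)/2\pi$. On the good event, Lemma 4.2(c) gives $\|\Pi\|_2^2\ge m/(KN)$, and Lemma 4.2(a) gives $\|\Pi\|_\infty\le K\sqrt{m\log N/N}$. Hence
$$3\|\tilde f_{\hat M}-f\|_p\ge\|\Pi\|_1\ge\frac{\|\Pi\|_2^2}{\|\Pi\|_\infty}\ge\frac1K\sqrt{\frac m{N\log N}} .$$
This exceeds $N^{-r(\beta')}$ by a power of $N$, and Markov's inequality applies again.

First, $r(\beta)\le\beta/(2\beta+1)$ on $I$. Otherwise, with $b=\beta$ and $\mu=1/(2\beta+1)$, both observations would apply to the rough model, which is impossible.

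Next suppose that (7) fails. Put $b=\max(\beta,\beta'-\delta)$, and choose $\mu$ strictly between $1-2r(\beta')$ and $r(\beta)/b$. By the previous paragraph,
$$\frac1{2b+2}\le\frac1{2\beta'+1}<\mu<\frac1{2\beta+1}.$$
Thus $N\le m^{2b+2}$ for large $N$. Also $|\theta|\le m^{-b}$ and $\|g\|_\infty\le2m^{1/2-b}$. For both models, (11) is therefore at most

$$K\big\{m^{3/2-b}+\sqrt m\,N^{-1/6}\log N+m^{(2-b)/3}\log N\big\}\to0 .$$

The $Q_\theta$-law of $\mathcal A$ does not depend on the signs. So the laws of $\hat M$ under the two models approach each other in total variation. But (O1) applies to the rough model, and (O2) applies to the smooth one since $b+\delta\ge\beta'$. This is a contradiction.

Finally suppose that (8) fails. Since $r(\beta)\le\beta/(2\beta+1)$, we must have $p>4$. Put $b=\beta$, and choose $\mu<r(\beta)/\beta$ larger than both $1-2r(\beta')$ and $1/(2\beta+3/2-2/p)$. Then
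$$mt^4\le N^2m^{-(4\beta+3-4/p)}\to0,$$
and (11) is $O(m^{1-\beta}+\sqrt m\,N^{-1/6}\log N)=o(1)$. By (15), the laws of $\hat M$ under the rough model and under white noise approach each other in total variation. Again (O1) and (O2) give a contradiction. □

PROOF OF COROLLARY 3.1. Put $r(\beta)=\beta/(2\beta+1)$. Conditions (7) and (8) hold whenever $\beta\ge\beta'$. For $\beta<\beta'$, condition (7) is equivalent to $\beta(2\beta'+1)\le(2\beta+1)(\beta'-\delta)$, that is, to $2\beta'+1\ge(1+2\delta)(2\beta+1)$. For such a pair the conclusion of (8) is false, and its hypothesis holds exactly when $p>4$. □
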